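\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\IF{\ \hbox{\tt :-}\ }
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\At}{\mathit{At}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\load}{\mathit{load}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Relational Cost of Evaluable Functions\\ in Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluable functions are removed from answer set programs by flattening, which turns a function of arity $k$ into a predicate of arity $k+1$. We prove that this increase cannot be avoided in general, even if only the existence of answer sets must be preserved and arbitrary built-in relations are available. Our bounds apply to relational encodings without aggregates whose grounding over $n$ constants has polynomial size and bounded nesting depth.

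Graph colouring, with the number of colours given in the input, takes two rules and one unary function. We show that every nondisjunctive relational encoding of it needs $\Omega(n\log n)$ auxiliary atoms, and that an encoding with up to $n^{1.01}$ auxiliary atoms must still guess $\Omega(n\log n)$ of them. In particular, the problem is not in monadic NP with any built-in relations. For each $k\geq1$, we also give a two-rule program with one $k$-ary function whose relational encodings need $\Omega(n^k\log n)$ auxiliary atoms, even with disjunction and nested implication. Both bounds are unconditional and tight up to constant factors.
\end{abstract}

\noindent\textbf{Keywords:} Answer Set Programming, Equilibrium Logic, Evaluable Functions, Monadic NP, Lower Bounds.

\section{Introduction}

In Answer Set Programming (ASP), a problem is described by a fixed program, an instance is a set of facts, and the solutions are the stable models~\cite{GL88} of the two together. Very often a solution is a function, such as a colour for each node or a starting time for each task. Several extensions of ASP let the programmer say so directly. Lin and Wang~\cite{LW08} added total evaluable functions. Cabalar~\cite{Cab11} extended Equilibrium Logic~\cite{Pea97,PV08} with partial ones, together with operators for assigning and choosing their values.

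These languages can be translated back into relational ASP by \emph{flattening}: a function $f$ of arity $k$ becomes a predicate $holds\_f$ of arity $k+1$. Flattening is still the basis of current implementations~\cite{CFG26}. For this reason,~\cite{Cab11} concedes that functions may be regarded as syntactic sugar, although it also expects functional ground programs to be smaller than their relational counterparts. A comparison with the flattened program does not settle the matter. A relational programmer is free to model the problem in a completely different way, using recursion, arithmetic or disjunction, and need not represent the function at all.

In this paper we prove lower bounds that survive such remodelling. We allow any encoding without aggregates that has polynomial size and bounded nesting depth after grounding over $n$ constants. We only ask it to have a stable model on the right instances. There are two results.

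The first concerns the graph colouring program of~\cite{LW08,Cab11}, which has a single unary function. Every nondisjunctive encoding of this problem has $\Omega(n\log n)$ auxiliary atoms, as many as are needed to write all the colours in binary. Hence no normal program with unary auxiliary predicates solves it, whatever built-in relations are supplied. Extra atoms for deterministic computation do not reduce the order of the number of guesses, as long as there are at most $n^{1.01}$ atoms in all.

The second result covers every arity and the whole syntax of Equilibrium Logic. For each $k$, a program with one $k$-ary function needs $\Omega(n^k\log n)$ auxiliary atoms in every encoding. Thus the arity produced by flattening is optimal.

The first result is also of interest outside ASP. It shows that graph colouring is not in monadic NP, even with arbitrary built-in relations. The classical lower bound for arbitrary built-in relations~\cite{Ajt83} applies to problems, like the parity of the number of edges, whose certificates must be polynomially longer than $n$. It says nothing about a problem with certificates of $O(n\log n)$ bits.

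The paper proceeds as follows. Section~\ref{sec:mot} shows by example why the question is not one of simple counting. Section~\ref{sec:enc} defines encodings and states the results. Section~\ref{sec:ref} extracts from an encoding a combinatorial object that we call a refuter, and Section~\ref{sec:plant} gives a lower bound for refuters and applies it. Sections~\ref{sec:rel} and~\ref{sec:conc} discuss related work and conclude. Proofs are collected in the appendix.

\section{A Motivating Example}
\label{sec:mot}

We use the syntax of~\cite{Cab11}. A rule with head $f(\V{t})\in\{Y\mid\varphi(Y)\}$ selects, when its body holds, one value for $f(\V{t})$ among those that satisfy $\varphi$. A function is undefined wherever no rule gives it a value, and an atom with an undefined argument is false.

\begin{example}[Graph colouring]
\label{ex:col}
The program $\Pi_{col}$ has input predicates $node$, $colour$ and $arc$, and the rules
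\begin{align*}
clr(X)\in\{Y\mid colour(Y)\} &\IF node(X)\\
\bot &\IF arc(X,Y)\wedge clr(X)=clr(Y)
\end{align*}
Its equilibrium models are the proper colourings of the graph with the given colours.
\end{example}

Flattening $\Pi_{col}$ introduces a binary predicate. For three colours we could use three unary predicates instead, but here the number of colours grows with the instance. One is tempted to argue that there are up to $n^n$ colourings, and only $2^{O(n)}$ interpretations of a fixed set of unary predicates. The next example shows that this argument fails when only the existence of a solution matters.

\begin{example}[Spanning trees]
\label{ex:tree}
The following program selects a spanning tree with root $0$.
\begin{align*}
parent(X)\in\{Y\mid arc(Y,X)\} &\IF node(X)\wedge X\neq0\\
reached(0) &\\
reached(X) &\IF reached(parent(X))\\
\bot &\IF node(X)\wedge\neg reached(X)
\end{align*}
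On a complete graph it has $n^{n-2}$ equilibrium models. Yet we can drop the first rule and replace the third by $reached(X)\IF arc(Y,X)\wedge reached(Y)$. The new program has one unary auxiliary predicate, and it is consistent on the same graphs.
\end{example}

In Example~\ref{ex:tree} the function survives in the \emph{order} in which the atoms are derived. An order on $n$ atoms carries about $n\log n$ bits, just as much as a unary function. Built-in relations add further power: with addition, unary predicates and first-order constraints can simulate nondeterministic Turing machines that run in linear time~\cite{Lyn82}. We have to show that no combination of these devices works for Example~\ref{ex:col}.

For higher arities we use a generic constraint satisfaction problem.

\begin{example}[Nogoods]
For $k\geq1$, the program $\Pi_k$ has input predicates $dom$ and $nogood$, one function $f$ of arity $k$, and the rules
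\begin{align*}
f(X_1,\dots,X_k)\in\{Y\mid dom(Y)\} &\IF dom(X_1)\wedge\dots\wedge dom(X_k)\\
\bot &\IF nogood(\V{X}_1,f(\V{X}_1),\dots,\V{X}_{k+2},f(\V{X}_{k+2}))
\end{align*}
where the $\V{X}_i$ are disjoint $k$-tuples of variables.
\end{example}

\section{Relational Encodings in Equilibrium Logic}
\label{sec:enc}

An \emph{instance of size $n$} is a set $D$ of input atoms over the constants $0,\dots,n-1$. There are no other constructors. Logarithms are in base $2$, and $[m]$ stands for $\{1,\dots,m\}$.

\emph{Ground formulas} are built from atoms, $\top$ and $\bot$ using implication, and conjunctions and disjunctions of any finite number of arguments. We write $\neg\varphi$ for $\varphi\rightarrow\bot$. The \emph{size} of a formula is the number of nodes of its syntax tree, and its \emph{depth} is the height of that tree. A finite set of formulas is identified with its conjunction.

For sets of atoms $U\subseteq T$, the pair $\tuple{U,T}$ satisfies an atom if the atom is in $U$. Truth constants, conjunction and disjunction are treated as usual. The pair satisfies $\varphi\rightarrow\psi$ if $T$ satisfies it classically and, in addition, $\tuple{U,T}\not\models\varphi$ or $\tuple{U,T}\models\psi$. A set $T$ is an \emph{equilibrium model} of $\Gamma$ if $\tuple{T,T}\models\Gamma$ and $\tuple{U,T}\not\models\Gamma$ for all $U\subsetneq T$.

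\begin{definition}[Relational encoding]
\label{def:enc}
A \emph{relational encoding} of a program $\Pi$ gives, for each $n$, a set $\At_n$ of \emph{auxiliary atoms} and a finite set $\Gamma_n$ of ground formulas over the input and auxiliary atoms, such that:
\begin{itemize}
\item[(i)] $\Gamma_n$ has depth $O(1)$ and size $n^{O(1)}$;
\item[(ii)] for every instance $D$ of size $n$, $\Pi\cup D$ has an equilibrium model iff $\Gamma_n[D]$ has one.
\end{itemize}
Here $\Gamma_n[D]$ results from replacing the input atoms in $D$ by $\top$ and the other input atoms by $\bot$.
\end{definition}

The typical case is the grounding of a fixed, finite first-order theory without evaluable functions. Quantifiers become conjunctions and disjunctions, and atoms of built-in predicates become truth constants. No uniformity in $n$ is required, so built-in predicates may have any arity and any interpretation that depends only on $n$. If the auxiliary predicates have arity at most $k$, then $|\At_n|=O(n^k)$.

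\begin{definition}[Nondisjunctive encoding, guess set]
An encoding is \emph{nondisjunctive} if its formulas are rules $a\leftarrow B$, where $a$ is an auxiliary atom or $\bot$, and $B$ uses only the connectives $\wedge$, $\vee$ and $\neg$.

A set $N\subseteq\At_n$ is a \emph{guess set} if the auxiliary atoms can be given integer ranks so that, in each rule whose head is an atom $a$:
\begin{itemize}
\item auxiliary atoms occurring in the body outside all negations have rank at most that of $a$;
\item atoms of $\At_n\setminus N$ occurring inside a negation have rank smaller than that of $a$.
\end{itemize}
\end{definition}

In other words, the program becomes stratified once the negated occurrences of the atoms of $N$ are evaluated. The set $\At_n$ is always a guess set. Nondisjunctive encodings include all normal programs, with unrestricted recursion and negation. They also allow choices $a\leftarrow\neg\neg a\wedge B$ and quantifiers in rule bodies.

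Writing function values in binary gives the following familiar upper bounds.

\begin{proposition}
\label{prop:upper}
$\Pi_{col}$ and $\Pi_k$ have nondisjunctive relational encodings with $n\lceil\log n\rceil$ and $n^k\lceil\log n\rceil$ auxiliary atoms, respectively.
\end{proposition}

Our main results say that these are optimal. The bounds hold for all sufficiently large $n$, with constants that depend on the encoding.

\begin{theorem}
\label{th:col}
In a nondisjunctive relational encoding of $\Pi_{col}$, whenever $|\At_n|\leq n^{1.01}$, every guess set has $\Omega(n\log n)$ atoms. In particular, every nondisjunctive relational encoding of $\Pi_{col}$ has $|\At_n|=\Omega(n\log n)$.
\end{theorem}

\begin{theorem}
\label{th:all}
For each $k\geq1$, every relational encoding of $\Pi_k$ has $|\At_n|=\Omega(n^k\log n)$.
\end{theorem}

\begin{corollary}
\label{cor:main}
The following hold for any choice of built-in relations.
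\begin{enumerate}
\item No normal program with auxiliary predicates of arity at most one encodes $\Pi_{col}$.
\item No finite first-order theory without evaluable functions, and with auxiliary predicates of arity at most $k$, encodes $\Pi_k$ under the equilibrium semantics.
\item Graph colouring, with the set of colours in the input, is not definable in existential monadic second-order logic.
\end{enumerate}
Moreover, a CNF of polynomial size over the input atoms and auxiliary variables, satisfiable exactly for the colourable instances of size $n$, has $\Omega(n\log n)$ auxiliary variables.
\end{corollary}

\section{Refuters}
\label{sec:ref}

Let $E$ be a finite set of input atoms, and let $\cL$ be a family of subsets of $E$, the \emph{accepted} instances. A \emph{circuit} is a formula over $E$ with connectives $\wedge$, $\vee$ and $\neg$, read classically as a Boolean function on subsets of $E$. For $D\subseteq D^*$ we write $[D,D^*]=\{X\mid D\subseteq X\subseteq D^*\}$.

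Suppose that $D^*$ is accepted and that we have seen only a rejected subset $D$ of it. An encoding then provides a small circuit that is sensitive to the missing facts. We need to track how this circuit changes as $D$ grows.

\begin{definition}[Refuter]
A \emph{refuter} for $\cL$ assigns to each pair $D\subseteq D^*$, with $D\notin\cL$ and $D^*\in\cL$, a circuit $\Phi(D,D^*)$ that is not constant on $[D,D^*]$.

Fix $m\geq1$. A \emph{chain} is a sequence $D_1\subseteq\dots\subseteq D_t\subseteq D^*$ with $1\leq t\leq m$, all $D_j\notin\cL$, and $D^*\in\cL$. Its \emph{trace} is the sequence $\Phi(D_1,D^*),\dots,\Phi(D_t,D^*)$. The refuter has
\begin{itemize}
\item \emph{advice} $\alpha$ if there is a set $W$ of at most $2^\alpha$ functions such that, for each chain, some $w\in W$ satisfies $w(j,D_j)=\Phi(D_j,D^*)$ for all $j\leq t$;
\item \emph{variety} $\beta$ if there are at most $2^\beta$ different traces.
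\end{itemize}
\end{definition}

The advice is the number of bits needed to describe a trace to someone who sees $D_1,D_2,\dots$ as they arrive. The variety is the number needed by someone who sees nothing.

In the next two lemmas, $\Gamma$ is a set of ground formulas of depth $d$ and size $s$, over $E$ and at most $g$ auxiliary atoms, where $g\geq2$. The family $\cL$ consists of those $D$ for which $\Gamma[D]$ has an equilibrium model.

\begin{lemma}
\label{lem:gen}
$\cL$ has a refuter with circuits of depth $O(d)$ and size $O(ds)$, advice $g$, and variety $(m+1)(g+1)$.
\end{lemma}

For nondisjunctive programs, all the circuits of a trace can be taken from a single derivation. This makes the variety much smaller.

\begin{lemma}
\label{lem:nd}
Let $\Gamma$ be nondisjunctive with guess set $N$, and let $Q=g(\lceil\log g\rceil+2)+1$. Then $\cL$ has a refuter with circuits of depth $O(d)$ and size $O(s)$, advice $|N|+m\log(3(Q+m)/m)$, and variety $3Q+2m$.
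\end{lemma}

Note that the derivation order, which defeated the counting argument in Section~\ref{sec:mot}, is charged to the variety and not to the advice.

\section{Planted Assignments}
\label{sec:plant}

Our hard instances consist of many copies of one constraint network that is dense but looks locally like a tree.

\begin{definition}[Pattern]
A \emph{$(u,\ell)$-pattern} is a nonempty hypergraph $F$ with $r$ vertices and $e\geq20r$ edges, each of $u$ vertices, in which any $j\leq3\ell$ edges cover at least $(u-1)j$ vertices.
\end{definition}

\begin{lemma}
\label{lem:pattern}
There is a $(u,\ell)$-pattern for all $u\geq2$ and $\ell\geq1$.
\end{lemma}

Fix a pattern $F$ with vertex set $V$, a number $m$ of \emph{blocks}, and a number $q$ of values. A \emph{variable} is a pair $(i,v)\in[m]\times V$, and an \emph{assignment} is a map $\sigma:[m]\times V\rightarrow[q]$.

A \emph{cell} of block $i$ is a triple $(i,\varepsilon,z)$, where $\varepsilon$ is an edge of $F$ and $z:\varepsilon\rightarrow[q]$. It stands for one allowed combination of values of the variables $(i,v)$ with $v\in\varepsilon$. From now on, $E$ is the set of cells. For $I\subseteq[m]$, let
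\[
H_I(\sigma)=\{(i,\varepsilon,z)\in E\mid i\in I\text{ and }z(v)=\sigma(i,v)\text{ for all }v\in\varepsilon\},
\]
and let $H(\sigma)=H_{[m]}(\sigma)$. So $H(\sigma)$ has exactly one cell for each block and edge. A \emph{$p$-random} set contains each cell independently with probability $p$.

\begin{definition}[Planted problem]
\label{def:planted}
A family $\cL$ of subsets of $E$ is a \emph{planted problem} if:
\begin{itemize}
\item[(a)] there is a set $\Sigma$ of at least $(q/3)^{rm}$ assignments such that $G\cup H(\sigma)\in\cL$ for all $\sigma\in\Sigma$ and $G\subseteq E$;
\item[(b)] for each $p\leq q^{-1/4}$, a $p$-random set $G$ has, with probability at least $1/2$, the property that $G\cup H_I(\sigma)\notin\cL$ for all $\sigma$ and all $I$ with $|I|\leq m/2$.
\end{itemize}
\end{definition}

\begin{theorem}
\label{th:main}
Fix integers $c,d\geq1$ and $u\geq2$, and a $(u,8c)$-pattern $F$. Let $q$ be sufficiently large and $1\leq m\leq q^u$. Suppose that a planted problem has a refuter with circuits of depth at most $d$ and size at most $q^c$, advice $\alpha$, and variety $\beta\leq m\,q^{u-2+1/8}$. Then
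\[
\alpha\ \geq\ \frac{m}{8}\log q-O(m),
\]
where the implied constant depends only on $c$, $d$ and $F$.
\end{theorem}

The proof turns a refuter into a method for guessing $\sigma$. We fix a random background $G$ and uncover $H(\sigma)$ a few blocks at a time. At each stage, the refuter points to a circuit whose value is changed by a few cells that are still hidden. Because the variety is limited, the switching lemma applies to all traces at once. It shows that the sets of cells able to cause such changes are covered by one short list, shared by all stages. Guessing from this list is better than guessing blindly by a factor of about $q^{m/8}$. No method can do that well on all assignments, so the advice must make up the difference.

\subsection{Application to the two programs}
\label{sec:apply}

For $\Pi_k$, take $u=k+2$, $q=n$ and $m=\lfloor n^k/r\rfloor$. Identify the values with the constants, and the $rm$ variables with distinct $k$-tuples of constants. A set $D\subseteq E$ represents the instance in which $dom$ holds of all constants and there is one $nogood$ fact for each cell \emph{outside} $D$. This fact lists the variables of the cell, in a fixed order, with their values. Let $\cL_k$ be the family of those $D$ on which $\Pi_k$ is consistent. Then $D\in\cL_k$ iff $H(\sigma)\subseteq D$ for some $\sigma$.

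For $\Pi_{col}$ we can afford only $O(m)$ nodes, so the blocks must share them. Take $u=2$, a prime $q\geq r$, and $m=q^2$. Identify $V$ with a subset of the field $\mathbb{F}_q$, and the blocks with the pairs $(x,y)\in\mathbb{F}_q^2$. The nodes are the triples in $V\times\mathbb{F}_q\times[q]$. The $m$ nodes with first component $v$ form \emph{layer} $v$. The cell $((x,y),\{v,v'\},z)$ corresponds to the pair of nodes
\[
(v,\ x+vy,\ z(v))\qquad\text{and}\qquad(v',\ x+v'y,\ z(v')).
\]
For each edge $\{v,v'\}$ of $F$, this is a bijection between the cells on that edge and the pairs of nodes from layers $v$ and $v'$, because $x+vy$ and $x+v'y$ determine $(x,y)$.

A set $D\subseteq E$ now represents the following instance. There are $m$ colours. Arcs join any two distinct nodes of the same layer, and also the pairs that correspond to cells outside $D$. Let $\cL_{col}$ be the family of those $D$ for which this instance is colourable.

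\begin{lemma}
\label{lem:planted}
For a fixed pattern and sufficiently large $q$, $\cL_k$ and $\cL_{col}$ are planted problems.
\end{lemma}

Theorem~\ref{th:col} then follows from Theorem~\ref{th:main} and Lemma~\ref{lem:nd}, and Theorem~\ref{th:all} from Theorem~\ref{th:main} and Lemma~\ref{lem:gen}.

\subsection{Some remarks on the restrictions}

The exponent $1.01$ in Theorem~\ref{th:col} has not been optimised, but removing the bound on $|\At_n|$ altogether would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Indeed, an unrestricted Boolean circuit of polynomial size can be written as a stratified program, which has an empty guess set.

Theorem~\ref{th:col} does not cover disjunctive encodings. The variety in Lemma~\ref{lem:gen} is about $m^2$, which is as large as the whole adjacency matrix of the graph. Theorem~\ref{th:all} avoids this obstacle by using an input predicate of higher arity.

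Neither theorem covers aggregates, since counting is not available in bounded depth and polynomial size. Finally, the theorems concern the number of atoms. They make no claim about the running time of solvers.

\section{Related Work}
\label{sec:rel}

Translations that eliminate evaluable or intensional functions are given in~\cite{LW08,Cab11,BL19,CFG26}. Bartholomew and Lee~\cite{BL19} also show that, under their semantics, nested functions cannot in general be unfolded while preserving strong equivalence. That is a much stronger requirement than condition (ii) of Definition~\ref{def:enc}. Zhang and Zhang~\cite{ZZ17} compare normal and disjunctive programs with fragments of second-order logic, keeping track of the arities of auxiliary symbols. Lifschitz and Razborov~\cite{LR06} prove a conditional lower bound for translating programs into propositional formulas without new atoms. We know of no earlier lower bound for removing functions when arbitrary remodelling and arbitrary built-in relations are allowed.

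In finite model theory, unary functions are separated from unary predicates by connectivity~\cite{Fag75}; see~\cite{DLS98} for a finer classification. The separation persists with built-in relations of moderate degree~\cite{FSV95} and with a built-in order~\cite{Sch96}. Those proofs do not handle arbitrary built-in relations, and Example~\ref{ex:tree} shows that connectivity gives no separation in ASP. Ajtai~\cite{Ajt83} allows arbitrary built-in relations, and shows that the parity of a $(k+1)$-ary relation cannot be expressed by guessing $k$-ary ones. His argument also excludes $k$-ary functions, so it cannot tell the two apart.

Paturi and Pudl\'ak~\cite{PP10} raise the related question of whether problems such as graph colouring can be solved in polynomial time with success probability $2^{-O(n)}$. Certificates of $O(n)$ bits would give such an algorithm. Theorem~\ref{th:col} excludes these certificates for a restricted class of verifiers, which are nevertheless allowed recursion.

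Our proof uses several known ideas. Planting a pattern in a random background, and finding a gate that depends on an intermediate number of its edges, is Rossman's method~\cite{Ros08}, developed for general patterns in~\cite{LRR17}. Bounding the number of solutions through an algorithm that guesses each of them comes from~\cite{PPZ99}. The saturated sets in the appendix are a weighted form of Razborov's use of sunflowers~\cite{Raz85}. We need H{\aa}stad's switching method~\cite{Has14} in the form given in~\cite{Ros19,HMS23}. What we add is an amortised argument that collects a logarithmic cost from a constant fraction of the blocks. It works even if the program treats the blocks one after another, in an order that depends on the instance.

\section{Conclusions}
\label{sec:conc}

Evaluable functions can always be translated into predicates, but not always into predicates of the same arity. For encodings of polynomial size and bounded depth without aggregates, one function of arity $k$ can be worth $\Theta(n^k\log n)$ atoms. This remains true with arbitrary built-in relations, recursion, disjunction and nested implication. For nondisjunctive encodings, the standard graph colouring program already shows the gap.

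Three questions remain open. The first is whether disjunction allows graph colouring to be encoded with unary predicates. The second is what aggregates can save. The third concerns the Hamiltonian cycle program, the other main example of~\cite{LW08,Cab11}. We do not know how to embed a planted problem in it with a linear number of nodes, and our results do not decide whether its function $next$ can be replaced by unary predicates.

\section*{Appendix. Proofs}

We use two published results.

\begin{fact}[\cite{EH66}]
\label{fact:girth}
For all $u\geq2$, $j$ and $\chi$, there is a finite hypergraph with edges of $u$ vertices that has no cycle of at most $j$ edges, and in which every colouring of the vertices with $\chi$ colours leaves a monochromatic edge. Here a cycle means a cycle of the incidence graph between vertices and edges.
\end{fact}

A \emph{$\rho$-random restriction} independently leaves each input of a circuit free with probability $\rho$, and otherwise sets it to $0$ or $1$ with equal probability.

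\begin{fact}[\cite{Ros19,HMS23}]
\label{fact:switch}
For each $d$ there is a constant $C$ with the following property. For every circuit of depth at most $d$ and size at most $s$, where $s\geq2$, every $0<\rho\leq1$ and every integer $t\geq1$, the probability that the function left by a $\rho$-random restriction needs a decision tree of depth at least $t$ is at most $(C\rho\log^d s)^t$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $\Pi_{col}$, use atoms $bit(x,j)$ for $j<\lceil\log n\rceil$, each with the rule $bit(x,j)\leftarrow\neg\neg bit(x,j)$. Let $val(x,y)$ be the conjunction of literals saying that these bits spell $y$. For all constants $x,x',y$, add
\begin{align*}
\bot&\leftarrow node(x)\wedge\neg\textstyle\bigvee_{y'}(colour(y')\wedge val(x,y'))\\
\bot&\leftarrow node(x)\wedge node(x')\wedge arc(x,x')\wedge val(x,y)\wedge val(x',y).
\end{align*}
The equilibrium models are the sets of bits that satisfy the constraints, and one exists iff the graph is colourable. For $\Pi_k$, use $k$-tuples in place of $x$ and one constraint for each $nogood$ atom.
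\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
For sets of auxiliary atoms $U\subseteq T$, let $\Phi_{U,T}(D)$ say that $\tuple{U,T}\models\Gamma[D]$. Unfolding the definition of satisfaction adds one classical copy of each implication in $\Gamma$. So $\Phi_{U,T}$ is a circuit of depth $O(d)$ and size $O(ds)$. The set $T$ is an equilibrium model of $\Gamma[D]$ iff
\begin{equation}
\label{f:eq}
\Phi_{U,T}(D)=1\iff U=T
\end{equation}
holds for all $U\subseteq T$.

For each $D^*\in\cL$, fix an equilibrium model $T$ of $\Gamma[D^*]$. Given $D\subseteq D^*$ with $D\notin\cL$, let $U$ be the first subset of $T$, in a fixed order, for which \eqref{f:eq} fails. Put $\Phi(D,D^*)=\Phi_{U,T}$. This circuit has different values at $D$ and $D^*$. It is determined by $T$ and $D$, so the advice is $g$. A trace is determined by $T$, its length and at most $m$ sets $U$. Hence there are at most $m\,2^{g(m+1)}$ traces.
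\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nd}]
Fix an instance $D$. For a body $B$, let $B(S,K)$ be its truth value when auxiliary atoms outside negations are evaluated in $S$, and those inside negations in $K$. This is monotone in $S$, and $\tuple{U,T}\models B$ iff $B(U,T)$. Thus $T$ is an equilibrium model iff no constraint has $B(T,T)$ true and $T$ is the least set $S$ that contains $a$ whenever some rule $a\leftarrow B$, with $a$ an atom, has $B(S,T)$ true.

For $T_0\subseteq N$, consider the following procedure. Start with $S=\emptyset$ and go through the ranks in increasing order. While some atom $a\notin S$ of the current rank has a rule $a\leftarrow B$ with $B(S,\,T_0\cup(S\setminus N))$ true, add the first such atom to $S$. At the end, accept iff $S\cap N=T_0$ and no constraint has $B(S,S)$ true.

When a rule is examined, its negated atoms outside $N$ already have their final values, and its unnegated atoms have rank at most the current one. So, if the procedure accepts, $S$ is an equilibrium model. Conversely, if $T$ is an equilibrium model with $T\cap N=T_0$, induction on ranks shows that the procedure computes $T$ and accepts.

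The procedure needs only one kind of \emph{question} about $D$: whether some body in a given set of rules is true, with known values for the auxiliary atoms. Each question is a circuit of depth $O(d)$ and size $O(s)$. Adding an atom takes at most $1+\lceil\log g\rceil$ questions, by binary search. Closing a nonempty rank takes one, and checking the constraints takes one. So there are at most $Q$ questions.

For each $D^*\in\cL$, fix a set $T_0$ with which $D^*$ is accepted. Let $D\subseteq D^*$ with $D\notin\cL$. Since $D$ is rejected with the same $T_0$, some question in the run on $D^*$ is not constant on $[D,D^*]$. Let $\Phi(D,D^*)$ be the first such question, and let $\tau$ be its position. The earlier questions have the same answers on $D$, so $\Phi(D,D^*)$ is also question number $\tau$ in the run on $D$.

Along a chain the intervals shrink, so the positions satisfy $\tau_1\leq\tau_2\leq\cdots$. For each $T_0$ and each nondecreasing sequence $\tau_1,\dots,\tau_m$ in $[Q]$, put in $W$ a function that maps $(j,D)$ to question number $\tau_j$ in the run on $D$, whenever that question exists. The number of such sequences is at most $\binom{Q+m}{m}\leq(3(Q+m)/m)^m$, which gives the advice.

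A trace is determined by $T_0$, the answers in the run on $D^*$, the sequence of positions and its length. So there are at most $2^{|N|}\,2^Q\,2^{Q+m}\,m\leq2^{3Q+2m}$ traces.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pattern}]
Apply Fact~\ref{fact:girth} with $j=3\ell$ and $\chi=20u$. Take a minimal induced subhypergraph that is not $20u$-colourable. Each of its vertices lies in at least $20u$ edges, since otherwise a colouring of the other vertices would extend to it. Thus $e\geq20r$. The incidence graph of any $j\leq3\ell$ edges and the $b$ vertices they cover is a forest. Hence $uj\leq j+b$.
\end{proof}

For Theorem~\ref{th:main} we need two further lemmas. Put $\theta=q^{-1/2}$. A set $P\subseteq E$ \emph{flips} a circuit $\Psi$ at $G$ if $\Psi(G\cup P)\neq\Psi(G)$. Let $\nu(\Psi,G,R)$ be the largest number of pairwise disjoint subsets of $R$ that flip $\Psi$ at $G$.

\begin{lemma}
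\label{lem:robust}
Fix $d_1$ and $c_1$. For sufficiently large $q$, there is $p\leq q^{-1/4}$ with the following property. Let $\cP$ be a nonempty family of circuits of depth at most $d_1$ and size at most $q^{c_1}$. Then a $p$-random $G$ satisfies, with probability at least $3/4$,
\[
\mathbb{E}_R\,\nu(\Psi,G,R)\leq4(\log|\cP|+2)\qquad\text{for all }\Psi\in\cP,
\]
where $R$ is $\theta$-random.
\end{lemma}

\begin{proof}
Let $\kappa=\lceil(\log q)/4\rceil$ and $\rho=q^{-1/4}$. Give each cell $\kappa$ new inputs, its \emph{copies}, and replace every occurrence of the cell by their conjunction. Apply a $\rho$-random restriction to the copies.

Let $G$ consist of the cells whose copies are all set to $1$. Then $G$ is $p$-random with $p=((1-\rho)/2)^\kappa\leq q^{-1/4}$. Call a cell \emph{live} if it is outside $G$ and none of its copies is set to $0$. This has probability
\[
2^{-\kappa}\big((1+\rho)^\kappa-(1-\rho)^\kappa\big)\ \geq\ 2^{1-\kappa}\rho\ \geq\ \theta.
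\]
Different cells behave independently. We can therefore couple the restriction with a $\theta$-random set $R$, independent of $G$, so that all cells of $R\setminus G$ are live.

Take a decision tree for the restriction of $\Psi\in\cP$, and follow the path on which all answers are $0$. It ends with the value $\Psi(G)$. If $P\subseteq R$ flips $\Psi$ at $G$, then setting to $1$ the free copies of the cells in $P$ changes the value. So the path queries a copy of a cell of $P$. It follows that the tree has depth at least $\nu(\Psi,G,R)$.

By Fact~\ref{fact:switch}, for large $q$ we get $\Pr[\nu(\Psi,G,R)\geq t]\leq2^{-t}$ for all $t\geq1$. Hence
\[
\mathbb{E}_{G,R}\max_{\Psi\in\cP}\nu(\Psi,G,R)\leq\sum_{t\geq1}\min(1,|\cP|2^{-t})\leq\log|\cP|+2.
\]
Now apply Markov's inequality to $G$.
\end{proof}

Given a family $\cS$ of nonempty sets of cells and a nonempty set $Z$, define
\[
\load(Z)=\sum_{P\in\cS,\ P\supseteq Z}\theta^{|P\setminus Z|}.
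\]
We call $Z$ \emph{saturated} if $\load(Z)\geq1$. Every member of $\cS$ is saturated.

\begin{lemma}
\label{lem:light}
Suppose that all members of $\cS$ have at most $2\ell$ cells and flip $\Psi$ at $G$, and that all loads are at most $2$. Then, for a $\theta$-random $R$,
\[
\sum_{Z\text{ saturated}}\theta^{|Z|}\ \leq\ 2\cdot16^\ell\ \mathbb{E}_R\,\nu(\Psi,G,R).
\]
\end{lemma}

\begin{proof}
Let $\mu=\sum_{P\in\cS}\theta^{|P|}$. The left side is at most $\sum_{Z\neq\emptyset}\theta^{|Z|}\load(Z)\leq4^\ell\mu$.

For $P\in\cS$, let $M_P$ be the number of members of $\cS$ that are contained in $R$ and meet $P$. Order the members contained in $R$ at random, and keep each one that precedes all the others it meets. The kept sets are pairwise disjoint, so
\[
\nu(\Psi,G,R)\geq\sum_{P\in\cS,\ P\subseteq R}1/M_P.
\]
Grouping the members of $\cS$ by their intersection with $P$ gives
\[
\mathbb{E}[M_P\mid P\subseteq R]\leq\sum_{\emptyset\neq Z\subseteq P}\load(Z)\leq2\cdot4^\ell.
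\]
By Jensen's inequality, $\mathbb{E}_R\,\nu(\Psi,G,R)\geq\mu/(2\cdot4^\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\ell=8c$ and $\eta=q^{-(u-2)-1/8}$, so that $\beta\leq m/\eta$.

The \emph{parts} of a circuit are its subformulas, together with the conjunctions and disjunctions obtained from a subformula by keeping an initial segment of its arguments. A circuit of the refuter has at most $2q^c$ parts, each of depth at most $d$. Every part other than a leaf is a Boolean function of at most two smaller parts.

\medskip\noindent\emph{Step 1: choosing the background.}
Let $\cP$ be the family of all circuits
\begin{equation}
\label{f:psi}
\Psi(X)=\bigwedge_{j\leq t}\ \bigwedge_{Y'\subseteq Y_j}\big[\,h_j(X\cup H_{I_j}(\sigma)\cup Y')=b_{j,Y'}\,\big].
\end{equation}
Here $(\Phi_1,\dots,\Phi_t)$ is any trace, $h_j$ is a part of $\Phi_j$, $\sigma$ is an assignment, $I_1\subseteq\dots\subseteq I_t\subseteq[m]$, each $Y_j\subseteq H(\sigma)$ has at most $3\ell$ cells, and the $b_{j,Y'}$ are truth values. These circuits have depth at most $d+3$ and size $q^{O(1)}$. Counting the choices in the order listed,
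\[
|\cP|\leq2^\beta\cdot(2q^c)^m\cdot q^{rm}\cdot(m+1)^m\cdot(me+1)^{3\ell m}\cdot2^{8^\ell m}.
\]
So $\log|\cP|\leq\beta+O(m\log q)=O(m/\eta)$. By Lemma~\ref{lem:robust}, we can fix a set $G$ that has the property in Definition~\ref{def:planted}(b) and also satisfies
\begin{equation}
\label{f:G}
\mathbb{E}_R\,\nu(\Psi,G,R)=O(m/\eta)\qquad\text{for all }\Psi\in\cP.
\end{equation}
Fix as well a linear order on the subsets of $E$.

\medskip\noindent\emph{Step 2: scanning an assignment.}
Let $\sigma\in\Sigma$. Write $H=H(\sigma)$, $H_I=H_I(\sigma)$ and $D^*=G\cup H$, so that $D^*\in\cL$. The \emph{scan} of $\sigma$ maintains a set $I$ of uncovered blocks and a family $\cS$. Both are initially empty and only grow. As long as $|I|\leq m/2$, the scan performs a new phase.

At the start of phase $j$, put $I_j=I$, $D_j=G\cup H_I$ and $\Phi_j=\Phi(D_j,D^*)$. The last is defined because $D_j\notin\cL$. For a part $h$ of $\Phi_j$, let $\Rel(h)$ be the set of cells on which the function
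\[
X\mapsto h(D_j\cup X),\qquad X\subseteq H\setminus H_I,
\]
depends. By the definition of a refuter, $\Rel(\Phi_j)\neq\emptyset$. There are two cases.
\begin{itemize}
\item If $|\Rel(\Phi_j)|\leq\ell$, the phase is \emph{short}. Put $h_j=\Phi_j$ and $\lambda=0$.
\item Otherwise the phase is \emph{long}. Let $h_j$ be a smallest part with $|\Rel(h_j)|>\ell$, and put $\lambda=\ell$. This part is not a leaf, so it is a function of at most two parts with at most $\ell$ relevant cells each.
\end{itemize}
In both cases, $\lambda<|\Rel(h_j)|\leq2\ell$.

Start with $Y=\emptyset$. Call a set of cells \emph{fresh} if it is disjoint from $Y$ and has no cell in a block of $I$. While $|Y|\leq\lambda$, do the following.
\begin{enumerate}
\item Go in order through all sets $P\subseteq E$ of at most $2\ell$ cells such that
\begin{equation}
\label{f:crit}
h_j(D_j\cup Y'\cup P)\neq h_j(D_j\cup Y')\qquad\text{for some }Y'\subseteq Y.
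\end{equation}
Add $P$ to $\cS$ if, at that moment, it has no saturated subset.
\item \emph{Select} the first fresh saturated set $Z$ with $Z\subseteq H$, and add its cells to $Y$.
\end{enumerate}
When the loop ends, put $Y_j=Y$ and add to $I$ all blocks that $Y$ meets.

We check that instruction 2 can always be carried out. Since $|Y|<|\Rel(h_j)|$, some relevant cell is outside $Y$. Hence there is $X\subseteq\Rel(h_j)$ with $h_j(D_j\cup X)\neq h_j(D_j\cup(X\cap Y))$. The set $P=X\setminus Y$ is fresh, is contained in $H$, has at most $2\ell$ cells and satisfies \eqref{f:crit}. After instruction 1 it has a saturated subset, whether or not it was added to $\cS$. That subset is fresh and contained in $H$.

Saturated sets have between $1$ and $2\ell$ cells. Thus $1\leq|Y_j|\leq3\ell$, and $|Y_j|>\ell$ in a long phase. Different sets $Y_j$ lie in different blocks, so the number $t$ of phases is at most $m$. Hence $D_1\subseteq\dots\subseteq D_t\subseteq D^*$ is a chain with trace $\Phi_1,\dots,\Phi_t$.

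Let $y=\sum_j|Y_j|$. We record three facts.
\begin{itemize}
\item[(i)] $y>m/2$, since each uncovered block contains a cell of some $Y_j$.
\item[(ii)] There are at most $y/\ell$ long phases.
\item[(iii)] The cells of $\bigcup_jY_j$ mention at least $(u-1)y$ variables.
\end{itemize}
For (iii), note that within each block these cells lie on at most $3\ell$ distinct edges of the pattern, one cell on each.

\medskip\noindent\emph{Step 3: the saturated sets have small total weight.}
Adding $P$ to $\cS$ changes only the loads of subsets of $P$. These were below $1$ and grow by at most $1$. So all loads stay at most $2$.

Let $\Psi\in\cP$ be the circuit \eqref{f:psi} given by this scan, with $b_{j,Y'}=h_j(D_j\cup Y')$. Then $\Psi(G)=1$. By \eqref{f:crit}, $\Psi(G\cup P)=0$ for every $P\in\cS$. Lemma~\ref{lem:light} and \eqref{f:G} now give, for the final family $\cS$,
\begin{equation}
\label{f:weight}
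\sum_{Z\text{ saturated}}\eta\,\theta^{|Z|}=O(m).
\end{equation}
Loads never decrease, so this sum includes every set that was saturated at any time during the scan.

\medskip\noindent\emph{Step 4: guessing an assignment.}
We describe a random experiment that knows $G$ but not $\sigma$, and tries to imitate a scan.

It first chooses $w\in W$ uniformly. It also chooses a family $\cZ$ that contains each nonempty set $Z$ of at most $2\ell$ cells independently with probability $\eta\,\theta^{|Z|}$. It then runs phases as in Step 2, with the following changes.
\begin{itemize}
\item It computes $D_j$ from the values it has given to the blocks of $I$, and uses $w(j,D_j)$ in place of $\Phi_j$.
\item It tosses a fair coin to decide whether the phase is short or long. In a long phase, it chooses $h_j$ uniformly among the parts of $w(j,D_j)$.
\item In instruction 2, it uses the condition $Z\in\cZ$ in place of $Z\subseteq H$.
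\item At the end of a phase, it gives the variables mentioned in $Y$ the values stated by those cells. It gives independent uniform values to the other variables of the newly uncovered blocks.
\end{itemize}
After the last phase, it gives independent uniform values to all remaining variables and outputs the assignment. If any step is impossible, it stops without output.

Fix $\sigma\in\Sigma$ and its scan. Call $\cZ$ \emph{good} if it contains all the sets that this scan selects, and no set $Z\not\subseteq H$ that is saturated at its end. These two requirements concern different sets. The selected sets are pairwise disjoint and have $y$ cells in total. Using \eqref{f:weight} and the inequality $1-x\geq4^{-x}$ for $0\leq x\leq1/2$, we obtain
\[
\Pr[\cZ\text{ is good}]\ \geq\ (\eta\theta)^y\,2^{-O(m)}.
\]

Suppose that $\cZ$ is good, that $w$ is a function provided by the definition of advice for the chain of the scan, and that all the other random choices agree with the scan and with $\sigma$. Then the experiment reproduces the scan, by induction on its steps. Instruction 1 depends only on $D_j$, $h_j$, $Y$ and $\cS$. In instruction 2, the set selected by the scan is in $\cZ$. Every earlier fresh saturated set is not contained in $H$, and so is not in $\cZ$. The output is therefore $\sigma$.

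The function $w$ is right with probability at least $2^{-\alpha}$. By (ii), the coins and parts are right with probability at least $4^{-m}q^{-cy/\ell}=4^{-m}q^{-y/8}$. By (iii), the uniform values are right with probability at least $q^{-rm+(u-1)y}$. So the experiment outputs $\sigma$ with probability at least
\[
2^{-\alpha-O(m)}\,\big(\eta\,\theta\,q^{u-1-1/8}\big)^y\,q^{-rm}
\ =\ 2^{-\alpha-O(m)}\,q^{y/4}\,q^{-rm}
\ \geq\ 2^{-\alpha-O(m)}\,q^{m/8}\,q^{-rm},
\]
where the last step uses (i).

The experiment is the same for all $\sigma$, so these probabilities sum to at most $1$. Since $|\Sigma|\geq3^{-rm}q^{rm}$, we conclude that $2^{-\alpha-O(m)}q^{m/8}\leq1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
For $\cL_k$, condition (a) holds with $\Sigma$ the set of all assignments. For (b), the probability that some block has an assignment whose $e$ cells are all in $G$ is at most
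\[
m\,q^r p^e\leq q^{k+r-5r}.
\]
This tends to $0$ because $r\geq u>k$. If there is no such block, then $G\cup H_I(\sigma)\notin\cL_k$ whenever some block is outside $I$.

For $\cL_{col}$, a \emph{transversal} is a set with one node from each layer. It has $e$ cells, namely those that correspond to its pairs of nodes along the edges of $F$. These cells may belong to different blocks. Each layer is a clique of $m$ nodes and there are $m$ colours. So $D\in\cL_{col}$ iff the nodes can be partitioned into $m$ transversals whose cells all lie in $D$.

For (a), note that for each $(v,\gamma)\in V\times\mathbb{F}_q$ there are exactly $q$ blocks $(x,y)$ with $x+vy=\gamma$. Let $\Sigma$ consist of the assignments that, for each $(v,\gamma)$, give these $q$ blocks distinct values at $v$. Then $|\Sigma|=(q!)^{rq}\geq(q/3)^{rm}$. For $\sigma\in\Sigma$, the transversals
\[
\{(v,\ x+vy,\ \sigma((x,y),v))\mid v\in V\},\qquad(x,y)\in\mathbb{F}_q^2,
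\]
partition the nodes, and their cells form $H(\sigma)$.

For (b), the probability that some transversal has at least $e/2$ of its cells in $G$ is at most
\[
m^r\,2^e\,p^{e/2}\leq2^e q^{2r-e/8}\leq2^e q^{-r/2},
\]
which tends to $0$. Suppose that there is no such transversal and that $G\cup H_I(\sigma)\in\cL_{col}$. Each of the $m$ transversals of a colouring then has more than $e/2$ cells in $H_I(\sigma)$. Disjoint transversals have disjoint sets of cells, and $|H_I(\sigma)|=e|I|$. Hence $|I|>m/2$.
\end{proof}

In both constructions of Section~\ref{sec:apply}, each input atom of the instance is either constant or the negation of a cell. Substituting accordingly in $\Gamma_n$ gives a set of ground formulas over $E$ that accepts exactly $\cL_{col}$ or $\cL_k$. The substitution at most triples the size and adds at most one to the depth. It preserves the auxiliary atoms, the nondisjunctive form and the guess sets.

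\begin{proof}[Proof of Theorem~\ref{th:col}]
Choose an integer $c_0\geq1$ such that $\Gamma_n$ has size $O(n^{c_0})$. Put $c=3c_0+1$ and fix a $(2,8c)$-pattern, with $r$ vertices. For large $n$, Bertrand's postulate gives a prime $q$ with
\[
rq^2\leq n\leq4rq^2.
\]
Put $m=q^2$. The instances of $\cL_{col}$ then fit into $n$ constants. Also $n\leq q^3$ for large $n$.

Suppose that $|\At_n|\leq n^{1.01}$, and let $N$ be a guess set. Apply Lemma~\ref{lem:nd} with $g=\lceil n^{1.01}\rceil$. For large $n$, its circuits have bounded depth and size at most $q^c$, and
\[
Q=O(m\,q^{0.02}\log q)\leq m\,q^{0.021}.
\]
So the variety is at most $m\,q^{1/8}$, and the advice is at most $|N|+0.021\,m\log q+O(m)$. By Lemma~\ref{lem:planted} and Theorem~\ref{th:main},
\[
|N|\ \geq\ (0.125-0.021)\,m\log q-O(m)\ =\ \Omega(n\log n).
\]
For the last claim, take $N=\At_n$ when $|\At_n|\leq n^{1.01}$. In the other case there is nothing to prove.
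\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Choose an integer $c\geq1$ such that $\Gamma_n$ has size $O(n^{c-1})$, and fix a $(k+2,8c)$-pattern, with $r$ vertices. Put $q=n$ and $m=\lfloor n^k/r\rfloor$, and let $g=\max(2,|\At_n|)$.

If $g\geq m\log n$, we are done. Otherwise, for large $n$, Lemma~\ref{lem:gen} gives a refuter for $\cL_k$ with circuits of bounded depth and size at most $q^c$, advice $g$, and variety at most
\[
(m+1)(m\log n+1)\leq m\,n^{k+1/8}=m\,q^{u-2+1/8}.
\]
By Lemma~\ref{lem:planted} and Theorem~\ref{th:main}, $g\geq(m/8)\log n-O(m)=\Omega(n^k\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For items 1 and 2, grounding would give encodings with $O(n)$ and $O(n^k)$ auxiliary atoms, the first of them nondisjunctive. This contradicts Theorems~\ref{th:col} and~\ref{th:all}.

For item 3 and the last claim, let $\varphi$ be, respectively, the grounding of the first-order part of the sentence or the given CNF, written with $\wedge$, $\vee$ and $\neg$. Take the constraint $\bot\leftarrow\neg\varphi$ and the rule $a\leftarrow\neg\neg a$ for each auxiliary atom $a$. This nondisjunctive program has an equilibrium model iff some choice of the auxiliary atoms satisfies $\varphi$. By Theorem~\ref{th:col}, it has $\Omega(n\log n)$ auxiliary atoms, whereas a monadic sentence provides only $O(n)$.
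\end{proof}

\end{document}
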